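# ONE QUADRATIC AND ITS MULTIPLES: A SHORT PROOF OF THE TWO-STATE MEMORY CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent certificate bounds the total-variation distance from a law on binary words of length $n$ to all homogeneous two-state edge-emitting hidden Markov models. We give a simpler proof of its validity, its refinement limit, and the two separations that describe its reach. The main tool is to test a law against a multiple of the characteristic quadratic of a competing model. This replaces two polynomial invariants and their perturbation estimates with linear inequalities. The conclusions also improve. Convergence no longer requires nested covers. For $n\ge3$, the upper constant in the rank separation falls from $4n(n-1)^2$ to $4n^{3/2}$. A new example raises the realization gap from $1/2000$ at horizon three to $1/50$ at every horizon $n\ge3$. No proof uses a computer. The original data-dependent numerical results are not rederived.

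## 1 INTRODUCTION

How much algebra is needed to show that no two-state model approximates a given law? *One Qubit, Two Classical States* (Anonymous, 2026), called the source below, starts from a single fact: the matrix attached to the symbol zero satisfies a quadratic equation. Its quantitative examples then eliminate the unknown coefficients of that quadratic. The resulting invariants have degrees four and five, and each must be controlled throughout a ball.

We keep the quadratic instead. Given a competing law, we choose a multiple of its quadratic as a test. The competitor passes exactly and the target fails by a known amount. The test is linear in the probabilities, so the failure is already a distance bound.

The source labels no statement a theorem. We take its main theorem to be its stated mathematical contribution: the whole-class certificate, its Equations (7)–(8), together with Propositions 1–4. We prove all of these, including the additional clauses in their appendix versions, and retain the proposition numbers. We know of no earlier proof other than the source's. Table 1 compares the two.

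Table 1: What is replaced. Equation labels in the second column belong to the source.

| Step | Source | This paper | Gain in the statement |
|---|---|---|---|
| Checked floor | Slack-variable program and Lagrangian, (A.9)–(A.10) | One chain of inequalities | None |
| Refinement limit | Nested compact sets and two subsequence extractions | One sublevel set of a continuous function | Convergence without nesting |
| Rank example, lower bound | Quartic discriminant, change of coordinates and termwise estimates, (B.14)–(B.17) | One cubic test polynomial | None |
| Rank example, upper bound | Binomial sum and exponential remainder, (B.19) | Parseval and a geometric series | Constant $4n^{3/2}$ |
| Realization gap | Inversion of a moment system, then a quintic invariant and interval evaluation, (B.25)–(B.30) | The difference of two recurrence equations | Radius $1/50$ for all $n\ge3$ |

The largest savings are in the two lower bounds. Proposition 1 was already elementary, and its proof here is essentially the source's. Appendices A and B contain the complete arguments and assume no result of the source.

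## 2 Finite laws and test polynomials

Fix $n\ge2$. A law is a probability distribution $p$ on $\{0,1\}^n$, and $P_p(w)$ is the probability that a sample begins with $w$. Distances are measured by $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The probabilities of any event under $p$ and $q$ differ by at most this amount.

We write $\mathcal H_2^{(n)}$ for the two-state hidden Markov model (HMM) laws

$$q(w)=\pi B_{w_1}\cdots B_{w_n}\mathbf 1,\qquad B_0,B_1\in\mathbb R_{\ge0}^{2\times2},\qquad (B_0+B_1)\mathbf 1=\mathbf 1. \tag{1}$$

Here $\pi$ is any probability row. We abbreviate the matrix product along a word $w$ by $B_w$.

For a real polynomial $f=\sum_j a_jX^j$ and words with $|u|+|v|+\deg f\le n$, put

$$\langle f\rangle_p^{u,v}=\sum_j a_jP_p(u0^jv),\qquad \|f\|=\sum_j|a_j|.$$

The superscript is omitted when both words are empty. The triangle inequality gives

$$|\langle f\rangle_p^{u,v}|\le\|f\|,\qquad |\langle f\rangle_p^{u,v}-\langle f\rangle_q^{u,v}|\le\|f\|\,\mathrm{TV}(p,q),\qquad \|fg\|\le\|f\|\,\|g\|. \tag{2}$$

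## 3 A CERTIFICATE FROM ONE QUADRATIC

### 3.1 EVERY MODEL SUPPLIES A FEASIBLE PAIR

For $\theta=(t,\delta)$, let $\chi_\theta=X^2-tX+\delta$. A *context* is a pair of words with $|u|+|v|\le n-2$. We say that $\theta$ *explains* this context of $p$ if the residual

$$\langle\chi_\theta\rangle_p^{u,v}=P_p(u00v)-tP_p(u0v)+\delta P_p(uv)$$

is zero. The *feasible* pairs form the region

$$\mathcal R=\{(t,\delta):0\le t\le2,\ t-1\le\delta\le t^2/4\}\subseteq[0,2]\times[-1,1]. \tag{3}$$

Let $E_0^{(n)}$ be the set of laws for which a single feasible pair explains all contexts. Define $E_1^{(n)}$ in the same way, inserting ones in place of zeros.

**Proposition 1 (the feasible region).** The set of trace–determinant pairs of nonnegative $2\times2$ matrices with row sums at most one is $\mathcal R$. Moreover, $\mathcal H_2^{(n)}\subseteq E_0^{(n)}$.

### 3.2 FROM A COVER TO A CHECKED FLOOR

A *cell* is a rectangle $C=[t_-,t_+]\times[\delta_-,\delta_+]$. Let $\mathcal Q_C$ consist of the laws $q$ that satisfy, in every context,

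$$P_q(u00v)-t_+P_q(u0v)+\delta_-P_q(uv)\ \le\ 0\ \le\ P_q(u00v)-t_-P_q(u0v)+\delta_+P_q(uv). \tag{4}$$

Write this linear system as $A_Cq\le0$. A *cover* is a finite family $\mathcal F$ of cells whose union contains $\mathcal R$. Put $E(\mathcal F)=\bigcup_{C\in\mathcal F}\mathcal Q_C$.

**Corollary (whole-class floor).** For each cell of a cover $\mathcal F$, choose a vector $g_C$ with entries in $[-\frac12,\frac12]$ and a vector $\lambda_C\ge0$. Set

$$\ell_C(p)=g_C^{\mathsf T}p+\min_w\,(A_C^{\mathsf T}\lambda_C-g_C)_w .$$

Then every law $p$ satisfies

$$\max\Big\{0,\min_{C\in\mathcal F}\ell_C(p)\Big\}\le\operatorname{dist}(p,E(\mathcal F))\le\operatorname{dist}(p,E_0^{(n)})\le\operatorname{dist}(p,\mathcal H_2^{(n)}). \tag{5}$$

A quantum candidate whose error is below the left side is therefore more accurate than every two-state HMM. The source uses nonnegative integer vectors $a,b,\lambda$ with $a_w+b_w\le D/2$. Its formula is the case $g_C=(b-a)/D$, $\lambda_C=\lambda/D$.

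## 4 What the quadratic detects and overlooks

### 4.1 The limit of finer covers

Define the least worst-case residual

$$r_\star(p)=\min_{\theta\in\mathcal R}\ \max_{|u|+|v|\le n-2}|\langle\chi_\theta\rangle_p^{u,v}|.$$

**Proposition 2 (refinement limit).** Fix $n\ge2$. Let $\mathcal F_m$ be covers whose cells all meet $\mathcal R$ and have sides at most $h_m$, where $h_m\to0$. Put $d_m(p)=\operatorname{dist}(p,E(\mathcal F_m))$. Then

$$\mathcal H_2^{(n)}\subseteq E_0^{(n)}=\bigcap_mE(\mathcal F_m),\qquad d_m(p)\ge\frac{(r_\star(p)-2h_m)_+}{4}, \tag{6}$$

and $d_m(p)\to\operatorname{dist}(p,E_0^{(n)})$ uniformly in $p$. If each cell of $\mathcal F_{m+1}$ lies in a cell of $\mathcal F_m$, then $d_m(p)$ is nondecreasing.

The proof places $E(\mathcal F_m)$ between the sets $\{r_\star=0\}$ and $\{r_\star\le2h_m\}$.

### 4.2 A nonreal root is detected

A *compatible prefix-Hankel table* is a matrix $[P_p(uv)]_{u\in U,v\in V}$ in which every $|uv|\le n$. We say that $p$ *has rank two* if all such tables have rank at most two and one has rank exactly two.

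**Proposition 3 (beyond rank).** Let $n\ge3$, $0<b\le1/(4n)$ and $z=\frac12+ib$. For a word of length $n$ with $k$ zeros, put $p_{n,b}(w)=\operatorname{Re}[z^k\bar z^{\,n-k}]$. This is a strictly positive law of rank two. For either symbol, each context is explained by some feasible pair, and all contexts are explained by the infeasible pair $(1,\frac14+b^2)$. There is an explicit strictly positive $q_{n,b}\in E_0^{(n)}\cap E_1^{(n)}$ with

$$\frac{b^3}{4}\le\operatorname{dist}(p_{n,b},E_0^{(n)})\le\mathrm{TV}(p_{n,b},q_{n,b})\le4n^{3/2}b^3\le4n(n-1)^2b^3. \tag{7}$$

The lower bound passes to $\mathcal H_2^{(n)}$ by Proposition 1. To prove it, we multiply the competitor's quadratic by a linear factor so that the product equals one at $z$. Each of the three real linear factors contributes one power of $b$.

### 4.3 Running out of mass is overlooked

Let $\eta=1/400$ and define a law $p_n$ as follows. With probability $\eta$, output $0^n$. Otherwise draw $n$ independent bits, each equal to one with probability $\eta/n$, conditioned on not all being zero.

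**Proposition 4 (a realization gap uniform in the horizon).** For every $n\ge3$, the law $p_n$ is strictly positive, has rank two and lies in $E_0^{(n)}\cap E_1^{(n)}$. Nevertheless,

$$\operatorname{dist}(p_n,\mathcal H_2^{(n)})>1/50. \tag{8}$$

The law is close to a single event at a uniformly random time. If a two-state model makes its first event equally likely in three consecutive blocks of equal length, it must give a fourth block the same probability. The target leaves almost no mass for that block.

## 5 Illustration: a qubit gap by hand

The residual bound can certify a quantum law without a solver. Start a qubit at $\psi=(1,0)^{\mathsf T}$ and use the Kraus operators

$$K_0=\frac16\begin{pmatrix}2\sqrt2&-\sqrt7\\2\sqrt7&\sqrt2\end{pmatrix},\qquad K_1=\begin{pmatrix}0&\sqrt3/2\\0&0\end{pmatrix}.$$

Since $K_0^{\mathsf T}K_0+K_1^{\mathsf T}K_1=I$, the values $P_p(w)=\|K_{w_{|w|}}\cdots K_{w_1}\psi\|_2^2$ are the prefix probabilities of a law $p$.

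The matrix $K_0$ has trace $1/\sqrt2$ and determinant $1/2$. For $j=0,1,2,3$, the second coordinate of $K_0^j\psi$ is therefore $\frac{\sqrt7}{3}$ times $0,1,\frac1{\sqrt2},0$. Hence $P_p(0^j1)=0,\frac7{12},\frac7{24},0$.

For $n\ge4$, the contexts $(\emptyset,1)$ and $(0,1)$ have residuals $\frac7{24}(1-2t)$ and $\frac7{24}(2\delta-t)$. At a feasible pair, either $|1-2t|>\frac13$, or $t\in[\frac13,\frac23]$ and $t-2\delta\ge t-t^2/2\ge\frac5{18}$. Thus $r_\star(p)\ge35/432$, and Proposition 2 gives

$$\operatorname{dist}(p,\mathcal H_2^{(n)})\ge35/1728>1/50\qquad(n\ge4).$$

## 6 Relation to prior work

The certificate, the region $\mathcal R$, the residual $r_\star$ and its two estimates are due to Anonymous (2026). So are both laws in Proposition 3, their elementary properties, and the cancellation of their expansions through degree two. The source also introduced the idea behind Proposition 4: continue a signed Bernoulli mixture beyond its horizon. Our contribution is the linear treatment of both lower bounds, the horizon-uniform example and the shorter route through the remaining steps.

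Annihilating polynomials go back to Prony. The closest estimate we know to our cubic test is that of Liu & Zhang (2019, Theorem 3.11), who bound the distance between a Vandermonde vector and a span of others by a product of node distances. Reading (4) as solvability in each context is the Oettli & Prager (1964) principle for interval systems. Rigorous bounds from inexact multipliers are standard (Neumaier & Shcherbina, 2004), as is bounding total variation through Parseval on the cube.

Diaconis (1977) studies finite exchangeable laws that cannot be extended, and the single-event law is a classical example. Kerns & Székely (2006) and Janson et al. (2016) treat their representation as signed mixtures.

Wolf & Pérez-García (2009) use eigenvalue locations to separate classical from quantum evolutions. Budroni et al. (2021) bound first-event probabilities of two-state clocks by grid search. Their length-three bound already excludes the single-event law at $n=3$. The qubit in Section 5 belongs to their clock family, up to a sign convention, and the existence of a qubit advantage is not new here.

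## 7 Discussion

A distance bound against a whole class may use a different test for each member. Only the norms and margins of the tests need uniform control, so the coefficients never have to be eliminated.

The scope is the certificate and the four propositions. We do not revisit the source's implementation procedures or its side results on other realizations. Its acoustic and benchmark floors are instances of (5), but their values depend on data and saved multipliers that we have not checked. Like the source, we give no rate in Proposition 2. We do not claim that the constants in (7) and (8) are optimal.

## AI use statement

An AI system wrote this paper and its proofs. They have not been formally verified or independently reviewed.

## A VALIDITY AND REFINEMENT

The horizon superscript is dropped in both appendices.

### A.1 Feasible pairs

*Proof of Proposition 1.* If $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ is nonnegative with row sums at most one, then

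$$t=a+d\in[0,2],\qquad t^2-4\delta=(a-d)^2+4bc\ge0,\qquad 1-t+\delta=(1-a)(1-d)-bc\ge0.$$

Conversely, a pair in $\mathcal R$ is attained with diagonal entries $t/2$ and off-diagonal entries $\sqrt{t^2/4-\delta}\le1-t/2$.

For a law (1), summing out final symbols gives $P_q(w)=\pi B_w\mathbf 1$. If $\theta$ is the pair of $B_0$, Cayley–Hamilton yields $\langle\chi_\theta\rangle_q^{u,v}=\pi B_u\chi_\theta(B_0)B_v\mathbf 1=0$. □

### A.2 Cells and floors

The outer expressions in (4) are the minimum and maximum over $C$ of the affine function $\theta\mapsto\langle\chi_\theta\rangle_q^{u,v}$. Therefore

$$q\in\mathcal Q_C\iff\text{each context of $q$ is explained by some pair in }C. \tag{A.1}$$

In particular, shrinking a cell shrinks $\mathcal Q_C$, so a subcell inherits any floor of its parent.

*Proof of the Corollary.* Proposition 1 and (A.1) give $\mathcal H_2\subseteq E_0\subseteq E(\mathcal F)$. For $q\in\mathcal Q_C$,

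$$\mathrm{TV}(p,q)\ \ge\ g_C^{\mathsf T}(p-q)\ \ge\ g_C^{\mathsf T}p+(A_C^{\mathsf T}\lambda_C-g_C)^{\mathsf T}q\ \ge\ \ell_C(p).\qquad\square$$

### A.3 The limit

*Proof of Proposition 2.* On $\mathcal R$ we have $\|\chi_\theta\|\le4$, so $r_\star$ is 4-Lipschitz by (2).

Let $q\in\mathcal Q_C$ with $C\in\mathcal F_m$, and fix $\theta\in C\cap\mathcal R$. Each context is explained by some $\theta'\in C$. Its residual at $\theta$ therefore has modulus at most $\|\chi_\theta-\chi_{\theta'}\|\le2h_m$. Thus

$$\{r_\star=0\}=E_0\subseteq E(\mathcal F_m)\subseteq\{r_\star\le2h_m\}. \tag{A.2}$$

This identifies the intersection in (6). With the Lipschitz bound it also gives $r_\star(p)\le2h_m+4d_m(p)$.

Given $\varepsilon>0$, the function $r_\star$ has a positive lower bound on the compact set of laws at distance at least $\varepsilon$ from $E_0$. For large $m$, (A.2) shows that $E(\mathcal F_m)$ avoids this set. Then $0\le\operatorname{dist}(p,E_0)-d_m(p)\le\varepsilon$ for every $p$. Monotonicity for nested covers follows from (A.1). □

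## B THE TWO SEPARATIONS

### B.1 A common form for the examples

For a word $w$ with $k$ zeros, let $\phi_w=X^k(1-X)^{|w|-k}$.

**Lemma.** Let $\theta=(t,\delta)\in\mathbb R^2$. Let $\Lambda:\mathbb R[X]\to\mathbb R$ be linear, satisfy $\Lambda(1)=1$, and vanish on all multiples of $\chi_\theta$. Suppose that $p(w)=\Lambda(\phi_w)>0$ whenever $|w|=n$. Then:

1. $p$ is a law, $P_p(w)=\Lambda(\phi_w)$, and $\langle f\rangle_p^{u,v}=\Lambda(\phi_u\phi_vf)$.
2. The pair $\theta$ explains all contexts for symbol zero, and $\theta'=(2-t,1-t+\delta)$ does so for symbol one. If both roots of $\chi_\theta$ lie in $[0,1]$, then $p\in E_0\cap E_1$.
3. If $p\notin\mathcal H_2$, then $p$ has rank two.

*Proof.* Part 1 follows from $\phi_{w0}+\phi_{w1}=\phi_w$ and $\phi_{uv}=\phi_u\phi_v$.

Since $\chi_{\theta'}(1-X)=\chi_\theta(X)$, both residuals in part 2 equal $\Lambda(\phi_u\phi_v\chi_\theta)=0$. For roots $x,y\in[0,1]$, the two pairs belong to $\operatorname{diag}(x,y)$ and $\operatorname{diag}(1-x,1-y)$, so they are feasible.

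Row $u$ of a table depends linearly on $\phi_u$ modulo $\chi_\theta$, so the rank is at most two. If it never equals two, the tables with $U=\{\emptyset,u\}$ and $V=\{\emptyset,s\}$ give $P_p(us)=P_p(u)P_p(s)$ for each symbol $s$ and each $|u|<n$. Then $p$ has the form (1) with $B_s=P_p(s)I$. □

### B.2 Testing at a nonreal point

*Proof of Proposition 3.* Write $p=p_{n,b}$ and take $\Lambda(f)=\operatorname{Re}f(z)$. This functional vanishes on multiples of $X^2-X+\frac14+b^2$. Since $1-z=\bar z$, we have $p(w)=\Lambda(\phi_w)$. This value is positive because $|\arg\phi_w(z)|\le n\arctan(2b)\le\frac12$. The Lemma gives the shared pair, and gives rank two once the lower bound is proved.

Prefix probabilities depend only on symbol counts, so $P_p(ussv)=P_p(usvs)\le P_p(usv)$. The pair $(P_p(ussv)/P_p(usv),\,0)$ is therefore feasible, and it explains the context $(u,v)$ for symbol $s$.

*Lower bound.* Let $q\in E_0$ have pair $\theta\in\mathcal R$. The roots of $\chi_\theta$ are real and $z$ is not. We can therefore choose a real polynomial $L_0$ of degree at most one with $L_0(z)=1/\chi_\theta(z)$. Put $f=\chi_\theta L_0$. The contexts $(\emptyset,\emptyset)$ and $(0,\emptyset)$ give $\langle f\rangle_q=0$, whereas $\langle f\rangle_p=\operatorname{Re}f(z)=1$. By (2),

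$$\mathrm{TV}(p,q)\ge1/\|f\|.$$

Any real $L=\alpha X+\beta$ has $b\alpha=\operatorname{Im}L(z)$ and $b\beta=-\operatorname{Im}(\bar zL(z))$. Hence $\|L\|\le(1+|z|)\,|L(z)|/b$. Multiply this bound over the three real factors of $f$. Since $f(z)=1$ and $|z|\le\frac12+b\le\frac7{12}$,

$$\|f\|\le\Big(\frac{19}{12b}\Big)^3<\frac4{b^3}.$$

*Upper bound.* Put $r=\frac12+b$ and $\widetilde\Lambda(f)=f(r)-bf'(r)$. This functional vanishes on multiples of $(X-r)^2$. Since $\phi_w'(r)\le2n\phi_w(r)$, the values $q_{n,b}(w)=\widetilde\Lambda(\phi_w)\ge\phi_w(r)/2$ are positive. The Lemma gives $q_{n,b}\in E_0\cap E_1$.

With $Y=X-\frac12$, we have

$$(\Lambda-\widetilde\Lambda)(Y^j)=c_jb^j,\qquad c_j=j-1+\operatorname{Re}(i^j).$$

Here $c_0=c_1=c_2=0$, $c_3=2$ and $|c_j|\le j$, so $c_j^2\le\frac23\,j!$ for every $j$.

Now $2^n\phi_w=\prod_{l=1}^n(1+2(-1)^{w_l}Y)$. The products $\prod_{l\in S}(-1)^{w_l}$, for $S\subseteq\{1,\dots,n\}$, are orthonormal under the uniform law. The coefficient of $2^n(p-q_{n,b})$ at $S$ is $c_{|S|}(2b)^{|S|}$. Cauchy–Schwarz and Parseval give

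$$4\,\mathrm{TV}(p,q_{n,b})^2\le\sum_{j=3}^n\binom nj c_j^2(2b)^{2j}\le\frac23\sum_{j\ge3}(4nb^2)^j\le(4nb^2)^3,$$

where the last step uses $4nb^2\le\frac13$. Take square roots and note that $\sqrt n\le(n-1)^2$. □

### B.3 Three equal blocks force a fourth

*Proof of Proposition 4.* Let $\mu$ be uniform on the $n$ words with exactly one 1. Let $q\in\mathcal H_2$, $\varepsilon=\mathrm{TV}(\mu,q)$ and $k=\lfloor n/3\rfloor\ge n/5$.

Run the HMM for $n+k$ steps, and divide the last $4k$ positions into blocks $0,1,2,3$ of length $k$. With $M=B_0^k$, the probability that the first 1 falls in block $j$ is

$$e_j=\pi B_0^{\,n-3k}M^j(I-M)\mathbf 1 .$$

The first three blocks lie within the horizon, so $e_0,e_1,e_2$ are each within $\varepsilon$ of $k/n$. The fourth lies beyond it, so $e_3\le q(0^n)\le\varepsilon$.

The matrix $M$ is substochastic, so its pair satisfies $|t|\le2$ and $|\delta|\le1$. Cayley–Hamilton gives $e_{j+2}=te_{j+1}-\delta e_j$ for $j=0,1$. Subtracting these two equations,

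$$|e_3-e_2|=|t(e_2-e_1)-\delta(e_1-e_0)|\le6\varepsilon .$$

Hence $k/n\le e_2+\varepsilon\le e_3+7\varepsilon\le8\varepsilon$, and $\operatorname{dist}(\mu,\mathcal H_2)\ge1/40$.

Conditioning $p_n$ on exactly one 1 gives $\mu$. Thus $\mathrm{TV}(p_n,\mu)$ is the probability under $p_n$ of any other count. The count is zero with probability $\eta$. Given the position of the first 1, another follows with probability at most $(n-1)\eta/n$. Therefore $\mathrm{TV}(p_n,\mu)<2\eta$ and

$$\operatorname{dist}(p_n,\mathcal H_2)>\frac1{40}-\frac1{200}=\frac1{50}.$$

Finally, $p_n$ is strictly positive by construction. With $x=1-\eta/n$, it satisfies $p_n(w)=\Lambda(\phi_w)$ for

$$\Lambda(f)=\eta f(1)+(1-\eta)\,\frac{f(x)-x^nf(1)}{1-x^n}.$$

This functional vanishes on multiples of $(X-x)(X-1)$. The Lemma gives $p_n\in E_0\cap E_1$ and rank two. □
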